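# Short Alternating Paths in Binary Contingency Tables with Structural Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many entries of a binary contingency table must change when one row sum and one column sum drop by one. Bezáková, Bhatnagar and Vigoda proved that all feasible margins have a table which absorbs every feasible change of this kind along an alternating path of length at most 5. We ask for which patterns of structural zeros such a table still exists. Viewing a pattern as a bipartite graph, we answer this for every class of patterns closed under induced subgraphs. With $n$ rows and columns in total, the best length that can be guaranteed for all margins is $\Theta(n)$, $\Theta(\log n)$ or $O(1)$. It is linear if the class contains all paths, logarithmic if it omits a path but contains all incidence graphs of points and dyadic intervals, and bounded otherwise. The logarithmic bound comes from a theorem on arbitrary graphs: if no induced path has more than $t$ edges, then every orientation can be replaced by one with the same out-degrees in which all finite distances are $O(t^3\log n)$.

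## 1 Introduction

Binary contingency tables often have structural zeros, that is, cells in which a 1 is not allowed. The adjacency matrix of a directed graph, for example, has a forbidden diagonal. We study how the pattern of these cells affects the cost of adjusting a table to a small change in its margins.

We use the language of graphs. The permitted cells are the edges of a bipartite *host* $H$, with rows $U$ and columns $V$. A table is a spanning subgraph $G$ of $H$, and it *realizes* its degree sequence. A degree sequence is *feasible* if it has a realization. Vertices $u\in U$ and $v\in V$ are *feasible holes* if the sequence remains feasible when the degrees of $u$ and $v$ are lowered by one. An *alternating path* from $u$ to $v$ is a path of $H$ whose edges are alternately in $G$ and outside $G$, beginning and ending in $G$. Exchanging edges and non-edges along it creates holes at $u$ and $v$.

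Let $\kappa(H)$ be the least $k\ge 0$ such that every feasible degree sequence has a realization in which every pair of feasible holes is joined by an alternating path of length at most $k$. One realization has to serve all pairs.

The main combinatorial result of Bezáková, Bhatnagar and Vigoda [3, Theorem 7] says that $\kappa(H)\le 5$ when $H$ is complete bipartite. Their realization is built by a greedy algorithm with a special rule for ties, and it is the starting point of their simulated annealing algorithm. The choice matters, since other realizations can need paths of linear length [3, Lemma 18]. Their algorithm reaches an arbitrary host by annealing through the complete one, so it never needs a starting graph inside $H$. We ask which hosts have such a starting graph of their own.

A long induced path is an obvious obstacle, but there is a second one. The *dyadic graph* $Y_k$ is defined recursively. The graph $Y_0$ is a single column, and $Y_k$ consists of two disjoint copies of $Y_{k-1}$ and a new row adjacent to all their columns. Thus $Y_k$ has $2^k$ columns, and its $2^k-1$ rows are the dyadic intervals of two or more columns. It has no induced path on six vertices, yet it forces alternating paths of length $\Omega(k)$. We prove that there is no third obstacle.

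Two lines of earlier work are related. The theory of stable degree sequences finds short alternating paths in every realization, but it restricts the degrees. See Jerrum, McKay and Sinclair [8], and Erdős, Lippner, Nevo and Soukup [5] for recent bipartite and directed results. The study of oriented diameter, begun by Chvátal and Thomassen [4], seeks orientations with short directed paths but does not prescribe the degrees; see [1] for recent progress. Babai [2] bounds the diameter of Eulerian orientations under symmetry assumptions. We know of no previous characterization of the hosts that have short paths for all degree sequences.

Our main result is the following. A class of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

**Theorem 1.** *Let $\mathcal H$ be a nonempty hereditary class of bipartite graphs, and let $\kappa_{\mathcal H}(n)$ be the maximum of $\kappa(H)$ over all $H\in\mathcal H$ with at most $n$ vertices.*

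1. *If $\mathcal H$ contains every path, then $\kappa_{\mathcal H}(n)=\Theta(n)$.*
2. *If $\mathcal H$ omits some path and contains every $Y_k$, then $\kappa_{\mathcal H}(n)=\Theta(\log n)$.*
3. *If $\mathcal H$ omits some path and some $Y_k$, then $\kappa_{\mathcal H}(n)=O(1)$.*

*The constants depend only on $\mathcal H$. For fixed $\mathcal H$, a realization meeting the upper bound can be found in polynomial time.*

The proof works with orientations, and most of it applies to all graphs. Let $\vec\kappa(H)$ be the least $k$ such that every orientation of $H$ can be replaced by one with the same out-degrees in which all finite distances are at most $k$. For bipartite $H$ this differs from $\kappa(H)$ by at most 2. Let $t(H)$ be the largest number of edges in an induced path. The *rank* $\rho(H)$, defined in Section 2.3, is the depth to which one can keep finding, inside a connected set, two disjoint connected sets with no edge between them.

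**Theorem 2.** *Let $H$ be a graph with $n$ vertices, and let $t=t(H)$ and $\rho=\rho(H)$. Then*
$$\max\{t,\rho\}\ \le\ \vec\kappa(H)\ \le\ 4(t+1)^3\,\min\{1+\log_2 n,\ 2^{\rho+4}\}.$$
*In particular, $\rho\le\vec\kappa(H)\le 2^{4\rho+12}$.*

The bounded case includes directed degree sequences, staircase patterns, patterns with a bounded number of structural zeros in each row, and tournaments with given scores. Our general constants are large. For complete hosts we show that the constant 5 of [3] is optimal. These results are structural, and we do not claim a faster sampling algorithm.

Section 2 translates tables into orientations and introduces the rank. Section 3 shortens a single directed path, and Section 4 covers a digraph by paths that can be shortened. Theorem 2 is proved in Section 5. In Section 6 we find a dyadic graph in every bipartite host of large rank without long induced paths, and in Section 7 we deduce Theorem 1. Section 8 treats particular hosts.

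## 2 Preliminaries

### 2.1 Definitions

Graphs are finite, simple and nonempty. Logarithms are to base 2, and the length of a path is its number of edges. A vertex set is *connected* if it is nonempty and induces a connected subgraph. Two vertex sets are *anticomplete* if they are disjoint and no edge joins them. We write $N[x]$ for the set consisting of $x$ and its neighbors.

Digraphs have no loops, but may have parallel and opposite arcs. In the *underlying graph* of a digraph, two vertices are adjacent if some arc joins them.

**Definition 3.** *Digraphs $D$ and $D'$ are* equivalent *if $D'$ is obtained from $D$ by reversing some arcs and every vertex has the same out-degree in both.*

Reversing a directed cycle gives an equivalent digraph. We use the following standard facts.

**Lemma 4.** *Equivalent digraphs have the same number of arcs entering each vertex set, and the same reachability relation. Moreover, $\vec\kappa(H[S])\le\vec\kappa(H)$ for every nonempty vertex set $S$.*

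*Proof.* The number of arcs entering a set is the sum of its in-degrees minus the number of arcs inside it, and neither term changes. A vertex $y$ is unreachable from $x$ exactly when some set containing $y$ but not $x$ has no entering arc.

For the last statement, extend any orientation of $H[S]$ to $H$ so that no arc enters $S$. Every equivalent orientation also has no arc entering $S$. Its restriction to $S$ is therefore equivalent to the given orientation, and every directed path between two vertices of $S$ stays in $S$. □

### 2.2 From Tables to Orientations

**Lemma 5.** *For every bipartite graph $H$, we have $\vec\kappa(H)-2\le\kappa(H)\le\vec\kappa(H)$.*

*Proof.* Given $G\subseteq H$, form $D(G)$ by directing the edges of $G$ from $U$ to $V$ and the other edges of $H$ from $V$ to $U$. This is a bijection between tables and orientations. Two tables have the same degree sequence exactly when their orientations are equivalent. The alternating paths from $u\in U$ to $v\in V$ are the directed paths from $u$ to $v$.

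If there is such a path, then $u,v$ are feasible holes. Conversely, suppose $G'$ realizes the sequence with holes at $u,v$. Consider the arcs of $D(G)$ that lie in the symmetric difference of $G$ and $G'$. In this subdigraph, out-degree minus in-degree is $1$ at $u$, $-1$ at $v$, and $0$ elsewhere. It therefore contains a directed path from $u$ to $v$. This proves $\kappa(H)\le\vec\kappa(H)$.

For the other inequality we may assume $\vec\kappa(H)\ge3$. There is a degree sequence such that, for each realization $G$, the digraph $D(G)$ has a shortest path of length at least $\vec\kappa(H)$. Deleting at most one arc at each end leaves a shortest path that starts in $U$ and ends in $V$. Its ends are feasible holes. □

### 2.3 Nests and Rank

**Definition 6.** *A* nest of depth $k$ *is a family of connected sets $S_\alpha$, indexed by the binary strings of length at most $k$, such that $S_{\alpha0}$ and $S_{\alpha1}$ are anticomplete subsets of $S_\alpha$ whenever $|\alpha|<k$. Its* root *is $S_\varepsilon$, where $\varepsilon$ is the empty string. The* rank $\rho(S)$ *of a vertex set $S$ is the largest depth of a nest contained in $S$. We put $\rho(\emptyset)=-1$ and $\rho(H)=\rho(V(H))$.*

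If neither of $\alpha,\beta$ is a prefix of the other, then $S_\alpha$ and $S_\beta$ are anticomplete. The recursive definition of $Y_k$ gives $\rho(Y_k)\ge k$. The rank is modeled on the Strahler number of a tree. Paths and dyadic graphs play a role here similar to that of paths and binary trees among the obstructions to small treedepth [9].

**Lemma 7.** *Let $t=t(H)$ and $\rho=\rho(H)$.*

*i) We have $t+1\le 2^{\rho+2}$.*

*ii) For $0\le k\le\rho$, there is a connected set $Z$ with $\rho(Z)\ge k$ and $|Z|\le(t+1)2^k$.*

*Proof.* i) A path on $2^{k+1}-1$ vertices has rank at least $k$, as we see by deleting its middle vertex and using induction. So $H$ has no induced path on $2^{\rho+2}-1$ vertices.

ii) We show that the root of a nest of depth $k$ contains such a set of size at most $(t+1)2^k-t$. For $k=0$ take one vertex. For $k\ge1$, take the sets given by induction in $S_0$ and $S_1$, and join them by a shortest path in $H[S_\varepsilon]$. This path is induced, so it adds at most $t$ vertices. The union is connected, has rank at least $k$, and has the required size. □

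### 2.4 High-level Description

We start with any orientation and improve it by reversing cycles. On a shortest directed path, every chord points backwards. If the host has no long induced path, we can turn a few of these chords around and bring the whole path close to its first vertex.

We then cover the digraph by disjoint paths of this kind in a small number of rounds. A heavy path decomposition uses logarithmically many rounds. A different recursion uses a number of rounds that depends only on the rank. This gives short routes from a root to every vertex. The reversals stretch other distances by a factor of at most $2t+1$, so a second pass can add short routes back to the root.

## 3 Shortening a Path

**Definition 8.** *A directed path $q_0,\dots,q_s$ in $D$ is* taut *if $D$ has no arc from $q_i$ to $q_j$ with $j\ge i+2$. A single vertex is a taut path.*

The next proof uses the fact that a shortest increasing path in an ordered graph is induced, which goes back at least to Galvin, Rival and Sands [6].

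**Lemma 9.** *Let $D$ have underlying graph $H$ with $t(H)\le t$, and let $Q=q_0,\dots,q_s$ be a taut path. By reversing only arcs with both ends on $Q$, we can obtain an equivalent digraph $D'$ such that, using only vertices of $Q$,*

*i) every vertex of $Q$ can be reached from $q_0$ in at most $2t$ steps;*

*ii) for every arc $x\to y$ of $D$ that was reversed, $y$ can be reached from $x$ in at most $2t+1$ steps.*

*Proof.* Choose $0=i_0<i_1<\dots<i_p=s$ with $p$ minimum such that $q_{i_0},\dots,q_{i_p}$ is a path of $H$. By minimality this path is induced, so $p\le t$.

Call two consecutive chosen indices $(i,j)$ a *jump* if $j\ge i+2$. Since $Q$ is taut, every jump gives a directed cycle
$$q_i\to q_{i+1}\to\dots\to q_j\to q_i.$$
These cycles are arc-disjoint. Reverse all of them to obtain $D'$. Now $q_{i_0},\dots,q_{i_p}$ is a directed path.

Fix a jump $(i,j)$. We claim that, inside $Q$,
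$$\operatorname{dist}_{D'}(q_b,q_a)\le t\qquad\text{whenever } i\le a\le b\le j\ \text{ and }\ (a,b)\ne(i,j). \tag{1}$$
Among the paths of $H$ from $q_b$ to $q_a$ that use vertices of $Q$ in decreasing order, take a shortest one. It is induced, so its length is at most $t$. A step between consecutive indices is an arc of $D'$ because we reversed the cycle. Any other step is an arc of $D$ because $Q$ is taut. That arc was not reversed, since the step is not from $q_j$ to $q_i$. This proves (1).

Every vertex of $Q$ is either one of $q_{i_0},\dots,q_{i_p}$ or lies strictly inside a jump $(i,j)$. In the second case we go from $q_0$ to $q_j$ and then apply (1). This proves i).

For ii), first consider a reversed arc $q_a\to q_{a+1}$ in the jump $(i,j)$. Go from $q_a$ to $q_i$ by (1), take the arc to $q_j$, and go to $q_{a+1}$ by (1). This takes at most $2t+1$ steps. For the reversed arc $q_j\to q_i$, step from $q_j$ to $q_{j-1}$ and apply (1). □

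## 4 Covering by Taut Paths

In this section the digraph $D$ is fixed and no arcs are reversed. Connectivity and rank refer to its underlying graph $H$.

**Definition 10.** *Let $R$ be a set of* reached *vertices. A* round *chooses vertex-disjoint taut paths outside $R$, each starting at an out-neighbor of $R$, and adds their vertices to $R$. A set $W$ disjoint from $R$ is* accessible *from $R$ if every vertex of $W$ can be reached from $R$ by a directed path in $D[R\cup W]$.*

One round can add any set of out-neighbors of $R$. If $W$ is accessible from $R$ and $R'\supseteq R$, then $W\setminus R'$ is accessible from $R'$: follow each path from its last vertex in $R'$.

For $W$ accessible from $R$, let $L_i$ be the set of vertices at distance $i$ from $R$ in $D[R\cup W]$. Thus $L_0=R$, and the *layers* $L_1,L_2,\dots$ partition $W$. No arc goes from $L_i$ to $L_j$ with $j\ge i+2$.

### 4.1 Logarithmically Many Rounds

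The first bound uses the heavy path decomposition of Sleator and Tarjan [10].

**Lemma 11.** *Let $W$ be accessible from $R$, and let $\emptyset\ne Z\subseteq W$. All of $Z$ can be reached in at most $1+\log|Z|$ rounds, using paths inside $W$.*

*Proof.* Give each vertex of $L_i$, $i\ge2$, an in-neighbor in $L_{i-1}$ as its parent. This defines a forest with roots in $L_1$, and every downward path in it is taut. Keep only the vertices of $Z$ and their ancestors. The weight of a vertex is the number of vertices of $Z$ in its subtree.

At each vertex with children, mark the arc to one child of maximum weight. The marked arcs partition the vertices of the forest into downward paths. The weight drops by a factor of at least two along each unmarked arc, so at most $\log|Z|$ unmarked arcs lie above any vertex. Add a path in round $j+1$ if exactly $j$ unmarked arcs lie above its first vertex. □

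### 4.2 A Bound in Terms of the Rank

For the second bound we first reach a small set of maximum rank that lies as deep as possible. Every connected set of that rank in much earlier layers is joined to it by an edge, and the layering forces that edge to point in the useful direction.

**Lemma 12.** *Let $W$ be accessible from $R$, with $\rho(W)\le k$. All of $W$ can be reached in at most $2^{k+4}$ rounds, using paths inside $W$.*

*Proof.* We prove the bound $f(k)=2^{k+4}-2k-10$ by induction on $k\ge-1$. Note that
$$f(-1)=0,\qquad f(k)=2f(k-1)+2k+6.$$
For $k=-1$ the set $W$ is empty.

Let $k\ge0$. Each component of $H[W]$ is accessible from $R$, and rounds in different components can be carried out simultaneously. So we may assume that $W$ is connected. By induction we may also assume that $\rho(W)=k$.

Let $i\ge1$ be the largest index for which $L_{\ge i}=L_i\cup L_{i+1}\cup\cdots$ has rank $k$. Apply both parts of Lemma 7 to $H[L_{\ge i}]$. We obtain a connected set $Z\subseteq L_{\ge i}$ of rank $k$ with $|Z|\le 2^{2k+2}$. We proceed in four stages.

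1. Reach $Z$ in at most $2k+3$ rounds by Lemma 11. In one more round, add all remaining out-neighbors of $Z$ in $W$. Let $R'$ be the set reached so far.

2. Let $A=(L_1\cup\dots\cup L_{i-2})\setminus R'$, which is empty if $i\le2$. No arc goes from $A$ to $Z$, because of the layering. No arc goes from $Z$ to $A$, because of stage 1. Hence $A$ and $Z$ are anticomplete.

   If $A$ contained a nest of depth $k$, then this nest and one in $Z$ would form a nest of depth $k+1$ with root $W$. Therefore $\rho(A)\le k-1$. The set $L_1\cup\dots\cup L_{i-2}$ is accessible from $R$, so $A$ is accessible from $R'$. Reach $A$ in at most $f(k-1)$ rounds.

3. Add what remains of $L_{i-1}$ in one round, and what remains of $L_i$ in another.

4. The rest of $W$ is accessible from the reached set. It lies in $L_{\ge i+1}$, so it has rank at most $k-1$. Reach it in at most $f(k-1)$ rounds.

The total is at most $(2k+4)+f(k-1)+2+f(k-1)=f(k)$. □

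## 5 Proof of Theorem 2

### 5.1 The Upper Bound

Fix $H$, let $t=t(H)$ and $\rho=\rho(H)$, and put
$$\sigma=\min\{1+\log n,\ 2^{\rho+4}\}.$$

**Lemma 13.** *Let $D$ be a digraph whose underlying graph is an induced subgraph of $H$, and suppose that every vertex is reachable from $z$. There is an equivalent digraph $D'$ such that, for all vertices $x,y$,*
$$\operatorname{dist}_{D'}(z,x)\le(2t+1)\sigma\qquad\text{and}\qquad \operatorname{dist}_{D'}(x,y)\le(2t+1)\operatorname{dist}_D(x,y).$$

*Proof.* By Lemmas 11 and 12, all vertices can be reached from $R=\{z\}$ in at most $\sigma$ rounds. Apply Lemma 9 to each path used in these rounds. The paths are vertex-disjoint, so the applications do not affect one another. Arcs leaving $z$ and arcs between different paths are unchanged.

A vertex added in a given round is now within $1+2t$ steps of the set reached before that round. This gives the first inequality. The second follows by replacing each reversed arc with the route from Lemma 9 ii). □

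Let $D$ be any digraph with underlying graph $H$. Let $C$ be a strong component of $D$, and fix $z\in C$. Apply Lemma 13 to $D[C]$. The result is still strongly connected by Lemma 4, so we can apply Lemma 13 to it again with the roles of in and out exchanged. After both applications, every $x\in C$ satisfies
$$\operatorname{dist}(x,z)\le(2t+1)\sigma,\qquad \operatorname{dist}(z,x)\le(2t+1)^2\sigma .$$
Hence all distances inside $C$ are at most $(2t+1)(2t+2)\sigma$. Do this in every strong component, and call the resulting digraph $D'$. It is equivalent to $D$.

Suppose $y$ is reachable from $x$. In the acyclic digraph of strong components, take a shortest path $C_0,\dots,C_p$ from the component of $x$ to that of $y$. Non-consecutive components on this path are anticomplete, since a forward arc would shorten the path and a backward arc would create a cycle.

A shortest path from $C_0$ to $C_p$ in the connected graph $H[C_0\cup\dots\cup C_p]$ therefore has at least $p$ edges. It is induced, so $p\le t$. Passing through the components in order gives
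$$\operatorname{dist}_{D'}(x,y)\le(t+1)(2t+1)(2t+2)\sigma+t\le4(t+1)^3\sigma .$$
This is the upper bound of Theorem 2. By Lemma 7 i), it is at most $4\cdot2^{3\rho+6}\cdot2^{\rho+4}=2^{4\rho+12}$.

### 5.2 The Lower Bound

A path oriented from one end to the other is equivalent only to itself. Hence $\vec\kappa(H)\ge t$ by Lemma 4.

Now let $(S_\alpha)$ be a nest of depth $\rho$. By Lemma 4 we may assume that its root is all of $V(H)$. Choose a spanning tree $T$ in which every $S_\alpha$ induces a subtree. Such a tree is built from the smallest sets upwards, by extending the trees on $S_{\alpha0}$ and $S_{\alpha1}$ to a spanning tree of $H[S_\alpha]$. Fix a vertex $z$ and orient $T$ away from $z$.

For a vertex $x$, let $\alpha(x)$ be the longest string $\alpha$ with $x\in S_\alpha$. If $x$ and $y$ are adjacent, then one of $\alpha(x),\alpha(y)$ is a prefix of the other. Direct each edge outside $T$ from the end with the longer string to the other end, breaking ties arbitrarily. None of these arcs enters any $S_\alpha$. Thus exactly one arc enters $S_\alpha$ if $z\notin S_\alpha$, and none does if $z\in S_\alpha$.

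Let $D'$ be any equivalent orientation. By Lemma 4, the same counts hold in $D'$, and every vertex is reachable from $z$. Put $e_\alpha=z$ if $z\in S_\alpha$. Otherwise let $e_\alpha$ be the head of the unique arc of $D'$ entering $S_\alpha$. Every directed path from $z$ to a vertex of $S_\alpha$ passes through $e_\alpha$.

If $|\alpha|<\rho$, choose $b\in\{0,1\}$ with $e_\alpha\notin S_{\alpha b}$. Then $e_{\alpha b}$ is a vertex of $S_\alpha$ other than $e_\alpha$, so
$$\operatorname{dist}_{D'}(z,e_{\alpha b})\ge\operatorname{dist}_{D'}(z,e_\alpha)+1.$$
Starting at the root and repeating this $\rho$ times, we find a vertex at finite distance at least $\rho$ from $z$. This completes the proof of Theorem 2. □

Both ends of the range $\rho\le\vec\kappa\le2^{O(\rho)}$ are attained up to constants. A path on $n$ vertices has $\vec\kappa=n-1$ and $\rho\le\log n$. The graph $Y_k$ has $\rho\ge k$ and $t\le4$ (see Corollary 19), so $\vec\kappa(Y_k)=O(\rho(Y_k))$.

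## 6 Finding a Dyadic Graph

In this section we replace the rank by explicit forbidden subgraphs.

**Theorem 14.** *For all integers $t,k\ge1$ there is a number $b(t,k)$ such that every bipartite graph $H$ with $t(H)\le t$ and no induced $Y_k$ has $\rho(H)<b(t,k)$.*

We keep a set $X$ of candidates for the columns of $Y_k$. Either some vertex is adjacent to many candidates and can serve as a row, or we can lengthen an induced path hanging from each candidate. The second alternative is in the spirit of the path argument of Gyárfás [7].

For vertex sets $S$ and $X$, let $\rho(S,X)$ be the largest depth of a nest in $S$ all of whose sets meet $X$. Put $\rho(S,X)=-1$ if $S\cap X=\emptyset$. The next lemma is the usual Ramsey argument for the leaves of a binary tree.

**Lemma 15.** *If $\rho(S,X_i)<m$ for $i=1,\dots,s$, then $\rho(S,X_1\cup\dots\cup X_s)<sm$.*

*Proof.* It suffices to prove the following for integers $a,b\ge0$. If all sets of a nest of depth $a+b$ meet $X\cup X'$, then $\rho(S_\varepsilon,X)\ge a$ or $\rho(S_\varepsilon,X')\ge b$.

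If $a=0$, then either the root meets $X$ or every set of the nest meets $X'$, and we are done. If $a\ge1$, apply induction with $(a-1,b)$ to the nests rooted at $S_0$ and $S_1$. We are done if either one gives the second conclusion. Otherwise both give nests of depth $a-1$ whose sets meet $X$. Together with $S_\varepsilon$, these form such a nest of depth $a$. □

**Definition 16.** *Let $X\subseteq S$. The pair $(S,X)$* has tails of length $j$ *if every $v\in X$ is the first vertex of an induced path $v,v_1,\dots,v_j$ of $H$ such that $v_1,\dots,v_j$ lie outside $S$ and have no neighbor in $S\setminus\{v\}$.*

Every pair has tails of length 0. If $(S,X)$ has tails of length $j$, then so does every pair $(S',X')$ with $S'\subseteq S$ and $X'\subseteq X\cap S'$.

**Lemma 17.** *Let $t(H)\le t$, and let $p,m\ge1$ be integers. Suppose that $(S,X)$ has tails of length $j$ and that $\rho(S,X)\ge p+p(t+1)m$. Then at least one of the following holds.*

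*i) Some $x\in S$ satisfies $\rho(S,X\cap N[x])\ge m$.*

*ii) Some pair $(S',X')$ has tails of length $j+1$ and satisfies $\rho(S',X')\ge p$.*

*Proof.* Suppose i) fails. Put $M=p(t+1)m$, and take a nest $(S_\alpha)$ of depth $p+M$ in $S$ whose sets all meet $X$.

For each string $\alpha$ of length $p$, choose a vertex $a_\alpha\in S_\alpha$. For shorter strings $\beta$, define $a_\beta=a_{\beta0}$ recursively, and let $P_\beta$ be an induced path in $H[S_\beta]$ from $a_{\beta0}$ to $a_{\beta1}$.

Fix $\alpha$ of length $p$. Let $K_\alpha$ be the set of vertices on the $p$ paths $P_\beta$ for which $\beta$ is a proper prefix of $\alpha$. Then $a_\alpha\in K_\alpha$ and $|K_\alpha|\le p(t+1)$. By Lemma 15 and the failure of i),
$$\rho\Big(S,\ X\cap\bigcup_{x\in K_\alpha}N[x]\Big)<M.$$
On the other hand, $\rho(S_\alpha,X)\ge M$. So some vertex $v_\alpha\in X\cap S_\alpha$ is neither in $K_\alpha$ nor adjacent to it. The other paths $P_\beta$ lie in sets anticomplete to $S_\alpha$. Hence $v_\alpha$ is neither on nor adjacent to any $P_\beta$.

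Let $Q_\alpha$ be an induced path in $H[S_\alpha]$ from $v_\alpha$ to $a_\alpha$, and let $v'_\alpha$ be its second vertex. Define
$$S'_\alpha=V(Q_\alpha)\setminus\{v_\alpha\}\quad(|\alpha|=p),\qquad S'_\beta=S'_{\beta0}\cup S'_{\beta1}\cup V(P_\beta)\quad(|\beta|<p).$$
By induction on $p-|\beta|$, each $S'_\beta$ is a connected subset of $S_\beta$ containing $a_\beta$. So these sets form a nest of depth $p$. Let $S'=S'_\varepsilon$ and $X'=\{v'_\alpha:|\alpha|=p\}$. Then $\rho(S',X')\ge p$.

It remains to check the tails. The vertex $v_\alpha$ lies outside $S'$. Its only neighbor in $S'$ is $v'_\alpha$, because $Q_\alpha$ is induced and $v_\alpha$ has no neighbor on any $P_\beta$ or on any other $Q_{\alpha'}$. The remaining vertices of the old tail of $v_\alpha$ lie outside $S$ and have no neighbor in $S'\subseteq S\setminus\{v_\alpha\}$. Therefore $v'_\alpha$, followed by the old tail of $v_\alpha$, is a tail of length $j+1$. □

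*Proof of Theorem 14.* We find integers $p_{t+1},p_t,\dots,p_0\ge1$, depending only on $t$ and $k$, such that every pair with tails of length $j$ has $\rho(S,X)<p_j$. The pair $(V(H),V(H))$ then gives the theorem with $b(t,k)=p_0$.

A pair with tails of length $t+1$ must have $X=\emptyset$, so we take $p_{t+1}=1$. Given $p=p_{j+1}$, define
$$m_0=0,\qquad m_i=p+p(t+1)(m_{i-1}+1).$$
We claim that if $(S,X)$ has tails of length $j$ and $\rho(S,X)\ge m_i$, then $H[S]$ contains an induced $Y_i$ whose columns lie in $X$. Since $H$ has no induced $Y_k$, the claim allows us to take $p_j=m_k$.

For $i=0$, take any vertex of $X$. For $i\ge1$, apply Lemma 17 with $m=m_{i-1}+1$. Outcome ii) contradicts the choice of $p$. So there are a vertex $x\in S$ and a nest of depth $m_{i-1}+1$ in $S$ whose sets all meet $X\cap N[x]$. Let $A$ and $B$ be the two sets directly below its root.

By induction, each of $A$ and $B$ contains an induced $Y_{i-1}$ with columns in $X\cap N[x]$. The sets $A,B$ are anticomplete and both meet $N[x]$, so $x$ lies in neither. Thus $x$ is adjacent to all columns of both copies. It is adjacent to none of their rows, because each row is adjacent to a column and $H$ has no triangle. The two copies and $x$ therefore induce $Y_i$. □

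## 7 Proof of Theorem 1

We use Lemma 5 throughout to pass between $\kappa$ and $\vec\kappa$.

If $\mathcal H$ contains every path, then $n-3\le\kappa_{\mathcal H}(n)\le n-1$ by the lower bound in Theorem 2.

Suppose that $\mathcal H$ omits some path. Since $\mathcal H$ is hereditary, $t(H)$ is bounded on $\mathcal H$, and Theorem 2 gives $\kappa_{\mathcal H}(n)=O(\log n)$. The graph $Y_k$ has $2^{k+1}-1$ vertices and satisfies $\kappa(Y_k)\ge\rho(Y_k)-2\ge k-2$. So $\kappa_{\mathcal H}(n)=\Theta(\log n)$ if $\mathcal H$ contains every $Y_k$.

If $\mathcal H$ also omits some $Y_k$, then $\rho(H)$ is bounded on $\mathcal H$ by Theorem 14. Hence $\kappa(H)$ is bounded by Theorem 2.

For the algorithm, find any realization by a maximum flow computation. In case 1 nothing more is needed. In the other cases, apply the construction of Section 5.1, using Lemma 11 in case 2 and Lemma 12 in case 3. Every step is a graph search, except that Lemma 12 needs the ranks of vertex sets and the set $Z$. In case 3 both $t$ and $\rho$ are bounded. By Lemma 7 ii), these ranks and $Z$ can then be found by examining all vertex subsets of bounded size. The recursion has bounded depth, so the total time is polynomial. □

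The same three growth rates occur for orientations of arbitrary graphs.

**Corollary 18.** *In a nonempty hereditary class of graphs, the maximum of $\vec\kappa$ over members with at most $n$ vertices is $\Theta(n)$ if $t$ is unbounded, $\Theta(\log n)$ if $t$ is bounded and $\rho$ is not, and $O(1)$ if $\rho$ is bounded.*

*Proof.* In the first case the class contains every path. In the second, Lemma 7 ii) gives, for every $k$, a member of rank at least $k$ with $O(2^k)$ vertices. All the bounds now follow from Theorem 2. □

## 8 Particular Hosts

We first classify the classes defined by one forbidden induced subgraph.

**Corollary 19.** *Let $F$ be a bipartite graph with at least two vertices, and let $\mathcal H$ be the class of bipartite graphs with no induced $F$. Then $\kappa_{\mathcal H}(n)$ is $O(1)$ if every component of $F$ is a path on at most five vertices, $\Theta(\log n)$ if $F$ is any other disjoint union of paths, and $\Theta(n)$ otherwise.*

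*Proof.* The class omits a path exactly when $F$ is a disjoint union of paths. It remains to decide which of these unions are induced subgraphs of some $Y_k$.

A path on six vertices contains five consecutive vertices of the form column, row, column, row, column. In $Y_k$, two rows with a common column are nested intervals, so one of the two rows is adjacent to all three columns. Hence $Y_k$ has no induced path on six vertices.

On the other hand, the three rows of $Y_2$ and one column from each half induce a path on five vertices. Also, $Y_k$ contains $2^{k-2}$ pairwise anticomplete copies of $Y_2$. Now apply Theorem 1. □

**Corollary 20.** *If every induced matching of $H$ has at most $s$ edges, where $s\ge1$, then $\vec\kappa(H)\le2^{16}s^4$.*

*Proof.* In a nest of depth $\rho\ge1$, the $2^{\rho-1}$ sets indexed by strings of length $\rho-1$ are pairwise anticomplete, and each contains an edge. So $2^\rho\le2s$, which also holds when $\rho=0$. Apply Theorem 2. □

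A host with at most $\Delta$ structural zeros in each row has $s\le\Delta+1$, and directed degree sequences are the case $\Delta=1$. One can take $s=1$ for staircase patterns, whose rows have nested neighborhoods. The same holds for complete multipartite graphs, whose orientations include tournaments.

Section 5.1 allowed parallel arcs, so the upper bounds also hold for integer tables with a bound on each cell. A cell $(u,v)$ with bound $b$ and entry $a$ is represented by $a$ arcs from $u$ to $v$ and $b-a$ arcs from $v$ to $u$. The host consists of the cells with positive bounds.

The logarithmic obstacle already occurs for perfect matchings.

**Lemma 21.** *Add to $Y_k$ one more row $u_0$, adjacent to every column, and let all margins equal 1. These margins are feasible. For every realization there is a column $v$ such that $u_0,v$ are feasible holes and every alternating path between them has length at least $2k+1$.*

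*Proof.* Think of the columns as players in a knockout tournament and the rows of $Y_k$ as its games. Given an outcome, match each game to its loser. This covers every row except $u_0$ and every column except the champion. Any player can be champion. So the margins are feasible, and $u_0,v$ are feasible holes for every column $v$.

Fix a perfect matching $M$. Start with the interval $I_0$ of all columns, and let $I_{j+1}$ be the half of $I_j$ that contains the column matched to the row $I_j$. The process ends with $I_k=\{v\}$.

Consider any matching that misses exactly $u_0$ and $v$. The $|I_{j+1}|-1$ rows contained in $I_{j+1}$ use all columns of $I_{j+1}\setminus\{v\}$. Hence the row $I_j$ is matched outside $I_{j+1}$, and so differently than in $M$. Every alternating path from $u_0$ to $v$ must therefore visit the $k+1$ rows $u_0,I_0,\dots,I_{k-1}$. □

Finally, we return to the complete host.

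**Lemma 22.** *For all $a,b\ge4$, we have $\kappa(K_{a,b})=5$.*

*Proof.* The upper bound is [3, Theorem 7]. For the lower bound, take row sums $(2,2,1,1)$ and column sums $(3,1,1,1)$, padded with zeros. They are realized by the rows $1100$, $1010$, $1000$, $0001$.

In any realization, exactly one row $u'$ of positive degree is not joined to the column $v_1$ of degree 3. Choose a row $u\ne u'$ of degree 1. Its only neighbor is $v_1$. Since $u'$ has degree at most 2, there is a column $v$ of degree 1 that is not joined to $u'$.

The holes $u,v$ are feasible, because the remaining positive margins $(2,2,1)$ and $(3,1,1)$ are realized by the rows $110$, $101$, $100$. There is no alternating path of length 1 from $u$ to $v$. One of length 3 would have to be $u,v_1,u',v$, but $u'$ is not joined to $v$. □

## 9 Conclusions

For hereditary classes of bipartite hosts, long paths and large dyadic graphs are the only obstacles to a starting table with alternating paths of bounded length. Once long induced paths are excluded, logarithmic length always suffices.

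Several questions remain. Can the factor $(t+1)^3$ in Theorem 2 be made linear? Is $\vec\kappa(H)$ bounded by a polynomial in $t(H)$ and $\rho(H)$? And is there a similar trichotomy for subgraphs with given degrees in non-bipartite hosts, where the translation into orientations is not available?

## References

[1] J. Ai, Y. Chen, Y. Feng, H. Lei, J. Lin, Z. Ren, X. Wang, and R. Zheng. An asymptotically tight bound on oriented diameter. Preprint, arXiv:2610.09648, 2026.

[2] L. Babai. On the diameter of Eulerian orientations of graphs. In *Proceedings of the 17th Annual ACM-SIAM Symposium on Discrete Algorithms* (SODA), 822-831, 2006.

[3] I. Bezáková, N. Bhatnagar, and E. Vigoda. Sampling binary contingency tables with a greedy start. *Random Structures and Algorithms*, 30:168-205, 2007. Statement numbers refer to the version of October 31, 2006.

[4] V. Chvátal and C. Thomassen. Distances in orientations of graphs. *J. Combin. Theory Ser. B*, 24:61-75, 1978.

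[5] P. L. Erdős, G. Lippner, N. Nevo, and L. Soukup. P-stable degree sequence regions for bipartite and directed graphs. Preprint, arXiv:2610.35777, 2026.

[6] F. Galvin, I. Rival, and B. Sands. A Ramsey-type theorem for traceable graphs. *J. Combin. Theory Ser. B*, 33:7-16, 1982.

[7] A. Gyárfás. Problems from the world surrounding perfect graphs. *Zastosowania Matematyki*, 19:413-441, 1987.

[8] M. Jerrum, B. McKay, and A. Sinclair. When is a graphical sequence stable? In *Random Graphs, Volume 2*, Wiley, 101-115, 1992.

[9] K. Kawarabayashi and B. Rossman. A polynomial excluded-minor approximation of treedepth. In *Proceedings of the 29th Annual ACM-SIAM Symposium on Discrete Algorithms* (SODA), 234-246, 2018.

[10] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 26:362-391, 1983.
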